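# THREE SUBADDITIVE PROCESSES FOR LOWER LAYERS IN HIGH DIMENSION

Claude

*Autonomous unpublished manuscript*

Let $X_1,\dots,X_n$ be i.i.d. vectors in $R^d$ with independent, continuously distributed coordinates. For the class of lower layers we consider the empirical discrepancy, the binary logarithm of the number of traces, and the size of the largest shattered subsample. For large $d$, all three are shown to equal $n(2\Phi(\theta/2)-1)$, where $\theta=(2\pi d/e)^{1/2}n^{-1/d}$, with mean relative error $O(d^{-1/2}\log d)$ uniformly in $n$. When $d\to\infty$ and $\theta$ has a finite positive limit, their joint limit law on the scale $n^{1/2}$ is also obtained. The two combinatorial processes have the same Gaussian fluctuation, while that of the discrepancy is not Gaussian.

*AMS subject classifications.* Primary 60F05; Secondary 60C05, 60D05.

*Key words and phrases.* Empirical discrepancy, lower layers, entropy, antichains, high dimension, central limit theorem.

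**1. Introduction.** Steele [12] attached three subadditive processes to a class of sets and a random sample. He proved that for independent observations their time constants vanish together. His last example was the class of lower layers, for which all three constants are zero whenever the distribution has a density. We ask what happens on the way to this limit. How large must the sample be, in terms of the dimension, before the three processes fall away from their trivial bound $n$? And do they fall together?

A Borel set $A\subset R^d$ is a *lower layer* if $x\le y\in A$ implies $x\in A$, the order being coordinatewise. Let $L$ be the class of these sets. Throughout, the $X_i$ are i.i.d. with a distribution $F$ which is a product of $d$ continuous distributions, and $N(E)$ is the number of $i\le n$ with $X_i\in E$. The discrepancy is

$$D_n=\sup_{A\in L}|N(A)-nF(A)|.\tag{1.1}$$

Let $\Delta_n$ be the number of subsets which $L$ cuts from the sample, let $H_n=\log_2\Delta_n$, and let $k_n$ be the size of the largest shattered subsample. With $\Phi$ the standard normal distribution function, put

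$$\theta=\theta(n,d)=(2\pi d/e)^{1/2}\,n^{-1/d},\qquad \psi(\theta)=2\Phi(\theta/2)-1.\tag{1.2}$$

We prove that *as $d\to\infty$, each of $k_n$, $H_n$ and $D_n$ is asymptotic in mean to $n\psi(\theta)$, uniformly in $n\ge1$.* The three processes thus pass together from $n$ to $o(n)$ along one explicit curve, and they do so when $n^{1/d}$ is of order $d^{1/2}$.

Earlier estimates of these quantities concern fixed $d$. For $d\ge3$ the discrepancy has order $n^{1-1/d}$, with constants depending on $d$; see Dudley [5], and Han, Wang, Chatterjee and Samworth [8] for related bounds. The variable $k_n$ is the width of Winkler's random $d$-dimensional order [14]. Brightwell [4] placed it between $(\frac12d^{1/2}-C)n^{1-1/d}$ and $4dn^{1-1/d}$. Bollobás and Brightwell [1] let $d$ grow with $n$ in their study of heights and degrees. As to fluctuations, Boucheron, Lugosi and Massart [2] proved concentration inequalities for $k_n$ and $H_n$ for arbitrary classes. We know of no earlier limit law for the three processes in growing dimension.

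Several of our ideas have antecedents. We work near a hyperplane in Gaussian coordinates. The same surface was found by Elvey Price and Park [6] for a different model, in which $d$ is fixed and the whole sample is conditioned to be an antichain. The agreement of $H_n$ with $k_n$ is a random analogue of Kleitman's theorem on Dedekind's problem [9]. Flows and containers are used to count antichains of grids in [7] and [15], and the latter also treats random subsets of grids. That a first moment bound can become sharp in high dimension was seen by Talagrand [13] for matchings.

The main results are Theorem 5.2, which gives the common first order law, and Theorem 6.1, which gives the fluctuations. Section 2 collects elementary facts. Section 3 bounds all three processes by means of a monotone transport, and Section 4 constructs the transport.

We write $C$ and $c$ for positive absolute constants, whose values may change.

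**2. The processes of a random order.** Write $x<y$ if $x\le y$ and $x\ne y$, and let ${\downarrow}W$ be the lower layer generated by a finite set $W$. An *antichain* is a set of pairwise incomparable points. A finite set is shattered by $L$ exactly when it is an antichain, and a trace of $L$ is determined by its maximal points. Thus $k_n$ is the size of the largest antichain in the sample, $\Delta_n$ is the number of antichains, and $k_n\le H_n\le n$.

For a Borel set $B$, let $H(B)$ be the binary logarithm of the number of antichains among the sample points in $B$, and put

$$D^+(B)=\sup_{A\in L}\{N(A\cap B)-nF(A\cap B)\},\qquad D_n^+=D^+(R^d).$$

The supremum is attained at a layer generated by sample points, so it is measurable. Defining $D_n^-$ in the same way with upper layers, we have $D_n=\max(D_n^+,D_n^-)$.

If the centering $nF$ is held fixed, adding a point increases each of $k_n$, $H(B)$, $D^+(B)$ by an amount in $[0,1]$. Hence replacing a point changes each by at most $1$, and each has variance at most $n$.

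The quantile function of a continuous distribution is strictly increasing. Applying such functions to the coordinates, we may and do assume that **$F$ is the standard Gaussian measure on $R^d$.** By symmetry, $D_n^-$ then has the law of $D_n^+$.

LEMMA 2.1. *Let $Y_1,\dots,Y_J$ be functions of the sample. Suppose that each depends only on the points in a fixed set of measure at most $\beta$, and changes by at most $1$ when a point is replaced. Then*

$$E\max_j(Y_j-EY_j)\le C\{(n\beta\log J)^{1/2}+\log J\}.$$

PROOF. Let $Y_j'$ be computed from an independent sample $(X_i')$. Given the unordered pairs $\{X_i,X_i'\}$, the difference $Y_j-Y_j'$ is a mean zero function of $n$ fair signs. Only the $\nu$ pairs meeting the relevant set matter, and each of their signs changes it by at most $2$. Jensen's inequality and the bounded differences inequality [3] give, for $0<\lambda\le1$,

$$Ee^{\lambda(Y_j-EY_j)}\le Ee^{\lambda^2\nu/2}\le e^{2n\beta\lambda^2}.$$

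The expected maximum is therefore at most $\lambda^{-1}\log J+2n\beta\lambda$. Optimize over $\lambda$. ∎

**3. A transport inequality.** Fix a Borel set $B$ and a number $m$ with $16\le m\le n$. Let $p(x,y)$ be a Borel function with values in $[0,n/m]$ which vanishes unless $x,y\in B$ and $x<y$. Suppose that

$$a(x)=\int p(x,y)F(dy)\le1,\qquad b(y)=\int p(x,y)F(dx)\le1,$$

and put

$$\omega=\max(a,b),\qquad g=F(B)-\iint p\,dF\,dF=\int_B(1-b)\,dF.$$

Thus $p$ moves all but an amount $g$ of the mass of $B$ upward. The next lemma shows that $ng$ nearly bounds all three processes. The additional nonnegative terms on the left of (3.1), and in $M$, will be needed in Section 6.

LEMMA 3.1. (a) *There is a random variable $M^+$, with $EM^+\le ng+nF(B)m^{-1/2}$, such that for all $A\in L$,*

$$N(A\cap B)-nF(A\cap B)+\sum_{X_i\in B\setminus A}(1-b(X_i))+n\int_{A\cap B}(1-a)\,dF\le M^+.\tag{3.1}$$

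(b) *There is a random family $\mathcal C$ of subsets of the sample in $B$, such that every antichain in $B$ of sample points lies in some $\Gamma\in\mathcal C$, and*

$$\log_2|\mathcal C|\le N(B)m^{-1/4}\log_2(em^{1/4}).$$

*Moreover, the variable*

$$M=\max_{\Gamma\in\mathcal C}\Big\{|\Gamma|+\sum_{X_i\in B\setminus\Gamma}(1-\omega(X_i))\Big\}$$

*satisfies $EM\le ng+10\,nF(B)m^{-1/4}$.*

*In particular, $ED^+(B)$ and $EH(B)$ are at most $ng+CnF(B)m^{-1/4}\log m$.*

PROOF. (a) Let $\hat a(x)=n^{-1}\sum_jp(x,X_j)$. It has mean $a(x)$ and variance at most $1/m$. If $X_j\in A$ and $p(x,X_j)>0$, then $x\in A\cap B$. Therefore

$$\sum_{X_j\in A\cap B}b(X_j)\le n\int_{A\cap B}\hat a\,dF .$$

This gives (3.1) with $M^+=\sum_{X_j\in B}(1-b(X_j))+n\int_B|\hat a-a|\,dF$.

(b) We begin with a flow version of the LYM inequality. Give nonnegative weights to the pairs $x<y$ of a finite set $U$. Let $\mathrm{out}(x)$ and $\mathrm{in}(x)$ be the total weights of the pairs starting and ending at $x$. Then every antichain $W\subset U$ satisfies

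$$\sum_{W}\max(\mathrm{out},\mathrm{in})\le\sum_U(\mathrm{out}-\mathrm{in})^+.\tag{3.2}$$

To see this, let $U'$ consist of the points strictly below some point of $W$, together with the points of $W$ at which $\mathrm{out}\ge\mathrm{in}$. No pair enters $U'$, so the total weight leaving it is $\sum_{U'}(\mathrm{out}-\mathrm{in})$. The leaving pairs include all those starting in $W\cap U'$ and all those ending in $W\setminus U'$. No pair is of both kinds, and (3.2) follows.

Now form $U$ by keeping each sample point in $B$ independently with probability $q=m^{-1/2}$, and use the weights $p(x,y)/(qn)$. Given that $X_i=x$ is kept, $\mathrm{out}(x)$ has mean $(1-1/n)a(x)$ and variance at most $1/(qm)$. So the mean of $|\mathrm{out}(x)-a(x)|$ is at most $2m^{-1/4}$, and the same holds for $|\mathrm{in}(x)-b(x)|$. Write $\omega(W)$ for the sum of $\omega$ over $W$, and let

$$\Lambda=q^{-1}E\Big[\max_{W}\omega(W)\,\Big|\,X_1,\dots,X_n\Big],$$

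the maximum being over antichains of $U$. By (3.2),

$$E\Lambda\le n\int_B(a-b)^+dF+8nF(B)m^{-1/4}.\tag{3.3}$$

Call a set $R$ of sample points in $B$ *sparse* if each of its points is comparable with fewer than $m^{1/4}$ others in $R$. The kept points of $R$ which are comparable with no other kept point of $R$ form an antichain. Each point of $R$ is of this kind with probability at least $q(1-qm^{1/4})$. Since $\omega\le 1$, every sparse set satisfies

$$\omega(R)\le\Lambda+m^{-1/4}N(B).\tag{3.4}$$

Next we apply the algorithm of Kleitman and Winston [10] to an antichain $W$. Start with $R$ equal to the sample in $B$, and $P=\emptyset$. While $R$ is not sparse, take the first point $x\in R$ comparable with at least $m^{1/4}$ others in $R$, and remove it from $R$. If $x\in W$, put $x$ in $P$ and also remove from $R$ all points comparable with $x$.

At the end $W\subset P\cup R$ and $|P|\le m^{-1/4}N(B)$. The set $P$ determines the run, and hence $R$. Let $\mathcal C$ consist of the resulting sets $P\cup R$. Counting the possible sets $P$ gives the bound on $|\mathcal C|$. By (3.4),

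$$M=\max_\Gamma\omega(\Gamma)+\sum_{X_i\in B}(1-\omega(X_i))\le\Lambda+2m^{-1/4}N(B)+\sum_{X_i\in B}(1-\omega(X_i)).$$

Since $(a-b)^++1-\omega=1-b$, (3.3) gives the bound on $EM$.

The last assertion follows from $D^+(B)\le M^+$ and $H(B)\le\log_2|\mathcal C|+M$. ∎

**4. A Gaussian slab and a monotone coupling.** From now on $d$ exceeds a suitable absolute constant. We write $\psi=\psi(\theta)$ and

$$\eta=d^{-1/2}\log d,\qquad T(x)=d^{-1/2}(x_1+\dots+x_d).$$

Under $F$, the variable $T$ is standard normal and is independent of the component $x_\perp$ orthogonal to $\mathbf 1=(1,\dots,1)$. Note that $e^{-c\eta^2d}$ is smaller than any fixed power of $1/d$ when $d$ is large. Note also that the function $\psi$ is concave on $[0,\infty)$, with $\psi(\theta)\ge c\min(\theta,1)$.

The lower bounds come from the set

$$S_0=\{x:|T(x)|\le\theta'/2,\ |x_\perp|^2\ge(1-\eta)d\},\qquad\theta'=\theta e^{-\eta}.$$

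LEMMA 4.1. *For every $x\in S_0$, the points of $S_0$ above $x$ have measure at most $e^{-\eta d/2}/n$, and so do those below $x$. For every $n$, both $Ek_n$ and $ED_n^+$ are at least $(1-C\eta)n\psi$.*

PROOF. The points in question lie in a simplex of volume $(\theta'd^{1/2})^d/d!\le(e\theta'd^{-1/2})^d$. On $S_0$ the density of $F$ is at most $(2\pi e^{1-\eta})^{-d/2}$. By (1.2), the product of these two bounds is $e^{-\eta d/2}/n$.

The chi-square tail bound gives $F(S_0)\ge(1-e^{-c\eta^2d})\psi(\theta')$, and concavity gives $\psi(\theta')\ge e^{-\eta}\psi$. Let $W_0$ be the sample in $S_0$. Its maximal points form an antichain of expected size at least $(1-e^{-\eta d/2})nF(S_0)$. This proves the bound for $k_n$.

For $D_n^+$ take $A=\{T<-\theta'/2\}\cup{\downarrow}W_0$. The half-space contributes zero to $E\{N(A)-nF(A)\}$. The rest of $A$ contains $W_0$ and lies in the slab $|T|\le\theta'/2$. Its measure is at most $|W_0|e^{-\eta d/2}/n+e^{-c\eta^2d}\psi$, and the bound follows. ∎

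For the upper bounds we move each coordinate upward by a nearly exponential amount. The exponential law is chosen because it has the largest entropy for a given mean, which makes the density $p$ small.

LEMMA 4.2. *Suppose that $\theta^2\le8\log d$, and let $m=e^{\eta d}$. There is a function $p$ as in Section 3, defined on $R^d\times R^d$, such that whenever $B=A'\setminus A$ for lower layers $A\subset A'$,*

$$F(B)-\iint_{B\times B}p\,dF\,dF\le(1+C\eta)\psi+e^{-c\eta^2d}F(B)+F(B\cap\{|x|^2>(1+\eta)d\}).\tag{4.1}$$

*If $d\to\infty$ and $\theta\to\theta_0\in(0,\infty)$, then the marginals $a,b$ of $p$ satisfy*

$$\int|1-b-u(T)|\,dF\to0,\qquad\int|1-a-u(-T)|\,dF\to0,\tag{4.2}$$

*where $u(s)=(1-e^{\theta_0s-\theta_0^2/2})^+$.*

PROOF. The hypothesis implies $n^{1/d}\ge4$, so $m\le n$. Let $X$ have law $F$. Independently, let $Z$ have i.i.d. coordinates, each standard exponential conditioned to be at most $2\log d$. Their mean $\bar z$ is $1-O(d^{-2}\log d)$, and $\bar z\le1$. Put

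$$X'=X+\delta Z,\qquad\delta=\theta e^{3\eta}d^{-1/2}.$$

Let $r$ and $r_0$ be the densities, with respect to $F$, of the laws of $X'$ and $X+\delta\bar z\mathbf 1$. If $\zeta,\zeta'$ are independent copies of $Z_1-\bar z$, a Gaussian integration gives

$$\int r^2r_0^{-1}\,dF=\big(Ee^{\delta^2\zeta\zeta'}\big)^d\le(1+4\delta^4)^d.$$

Here we used $\delta^2|\zeta\zeta'|\le1$, $E\zeta=0$ and $E\zeta^2\le2$. Since $d\delta^4$ is small, the Cauchy–Schwarz inequality yields

$$\int|r-r_0|\,dF\le Cd^{1/2}\delta^2\le C\theta^2d^{-1/2}\le C\eta\psi.\tag{4.3}$$

Also $\int(1-r_0)^+dF=\psi(\delta\bar zd^{1/2})\le e^{3\eta}\psi$. Consequently

$$\int(1-r)^+dF\le(1+C\eta)\psi.\tag{4.4}$$

Let $\pi$ be the law of $(X,X')$ multiplied by $\min(1,1/r(y))$. Its marginals have densities $a_0\le1$ and $b_0=\min(1,r)$ with respect to $F$. Since $\pi$ is carried by $\{x\le y\}$, the mass it moves out of $A'$ is $\int_{A'}(a_0-b_0)\,dF$. Mass starting in $B$ can leave $B$ only by leaving $A'$. Hence

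$$F(B)-\pi(B\times B)\le\int_B(1-a_0)\,dF+\int_{A'}(a_0-b_0)\,dF\le\int_{A'}(1-b_0)\,dF,\tag{4.5}$$

and (4.4) bounds the right side.

Call $(x,y)$ *good* if $\sum(y_i-x_i)\ge(1-\eta)\delta d$ and $|y|^2\le(1+\eta)d$. Let $p$ be the density of $\pi$ with respect to $F\times F$ on good pairs, and zero elsewhere. The Lebesgue density of $\delta Z$ at $z\ge0$ is at most $2\delta^{-d}\exp(-\sum z_i/\delta)$. Therefore

$$p\le2\delta^{-d}e^{-(1-\eta)d}(2\pi e^{1+\eta})^{d/2}=2ne^{-3\eta d/2}\le n/m.$$

The $\pi$-measure of the pairs in $B\times B$ which are not good is at most

$$F(B)\,P\Big(\sum Z_i<(1-\eta)d\Big)+F(B\cap\{|y|^2>(1+\eta)d\}).$$

The probability here is at most $e^{-c\eta^2d}$ by Chernoff's bound. With (4.5) this proves (4.1).

For (4.2), the discarded pairs have total mass $o(1)$, so it suffices to consider $a_0$ and $b_0$. We have $r_0=\exp(\theta_1T-\theta_1^2/2)$ with $\theta_1=\delta\bar zd^{1/2}\to\theta_0$. Thus (4.3) gives the assertion for $b_0$.

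Finally, $a_0(X)=E[\min(1,1/r(X'))\mid X]$. Replacing $r$ by $r_0$ in this formula costs at most $2\int|r-r_0|\,dF$ in mean. Since $T(X')-T(X)\to\theta_0$ in probability, the assertion for $a_0$ follows. ∎

**5. The common law.** If Lemma 3.1 is applied with $B=R^d$, its error is small compared with $n$. It need not be small compared with $n\psi$, since $\psi\to0$ as $n\to\infty$. We therefore first confine the boundary of a lower layer to one of a few thin bands.

For $t$ a power of $2$, cut the line into $t$ intervals, open on the right, of equal measure under the normal law with mean $0$ and *variance $2$*. Their products will be called cells. For $A\in L$, let $A_t$ be the union of the cells contained in $A$. This is a lower layer.

LEMMA 5.1. *There are at most $4^{t^{d-1}}$ sets $A_t$. Each determines a lower layer $A'$ which contains $A$, and the band $B=A'\setminus A_t$ satisfies*

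$$F(B)\le2d/t,\qquad F(B\cap\{|x|^2>(1+\eta)d\})\le(2d/t)e^{-\eta^2d/8}.\tag{5.1}$$

*Every finite antichain $W$ lies in the band belonging to ${\downarrow}W$.*

PROOF. Index the cells by $\{1,\dots,t\}^d$. Fixing the last $d-2$ indices gives $t^{d-2}$ planar slices, and in each of them $A_t$ is described by one of at most $4^t$ lattice paths. This gives the count.

Let $\sigma\subset Z^d$ consist of the indices of the cells of $A_t$, together with all integer vectors having a coordinate $\le0$. It is closed downward. Let $A'$ be the union of the cells with index in $\sigma+\mathbf 1$. If $A$ meets the cell with index $z$, then $z-\mathbf 1\in\sigma$. So $A\subset A'$.

Pass from $\sigma$ to $\sigma+\mathbf 1$ by shifting one coordinate at a time. This divides $B$ into $d$ sets, of which the $i$th meets each line parallel to the $i$th axis in at most one grid interval. The standard normal density is $2^{1/2}e^{-s^2/4}$ times the density with variance $2$. So for $0\le\lambda\le\frac14$, the standard Gaussian integral of $e^{\lambda s^2}$ over any grid interval is at most $2/t$. By Fubini's theorem,

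$$\int_Be^{\lambda|x|^2}dF\le(2d/t)(1-2\lambda)^{-d/2}.$$

Taking $\lambda=0$, and then $\lambda=\eta/4$ with Markov's inequality, gives (5.1).

A point of $W$ is maximal in ${\downarrow}W$. Cells have no maximal points, so the cell of such a point is not contained in ${\downarrow}W$. This proves the last assertion. ∎

THEOREM 5.2. *There are absolute constants $C$ and $d_0$ with the following property. Let $d\ge d_0$, and let the $X_i$ be i.i.d. in $R^d$ with independent, continuously distributed coordinates. Then for every $n\ge1$, and for $Y_n$ any one of $k_n$, $H_n$, $D_n^+$, $D_n^-$, $D_n$,*

$$E\,|Y_n-n\psi(\theta)|\le C\,\frac{\log d}{d^{1/2}}\;n\psi(\theta).\tag{5.2}$$

PROOF. It suffices to treat $k_n$, $H_n$ and $D_n^+$. Lemma 4.1 gives $EY_n\ge(1-C\eta)n\psi$. If $\theta^2>8\log d$, then $1-\psi\le1/d$, and (5.2) follows because $Y_n\le n$.

Suppose then that $\theta^2\le8\log d$, so that $n^{1/d}\ge4$. Choose a power of $2$ with $\frac14n^{1/d}<t\le\frac12n^{1/d}$. Then

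$$1/t\le C\psi,\qquad t^d\le2^{-d}n.\tag{5.3}$$

Let $B$ be a band of Lemma 5.1, and apply Lemma 3.1 to the restriction of $p$ to $B\times B$. By (4.1), (5.1) and (5.3),

$$\max\{EH(B),ED^+(B)\}\le(1+C\eta)n\psi+C(nd/t)\big(e^{-c\eta^2d}+m^{-1/4}\log m\big)\le(1+C\eta)n\psi.$$

By Lemma 2.1, taking the maximum over all bands inside the expectation adds at most

$$C\{(ndt^{d-2})^{1/2}+t^{d-1}\}\le C(n/t)\,d^{1/2}2^{-d/2}\le C\eta n\psi.\tag{5.4}$$

Since every antichain lies in a band,

$$k_n\le H_n\le2t^{d-1}+\max_BH(B).$$

Thus $Ek_n\le EH_n\le(1+C\eta)n\psi$.

For the discrepancy, observe that $A\setminus A_t=A\cap B$, where $B$ is the band of $A$. Hence

$$D_n^+\le\max_BD^+(B)+\max_{A}\{N(A_t)-nF(A_t)\}.$$

Decompose $A_t$ into $A_1$ and the sets $A_s\setminus A_{s/2}$ for $s=2,4,\dots,t$. The set $A_1$ is $\emptyset$ or $R^d$, and contributes nothing. The set $A_s\setminus A_{s/2}$ is determined by $A_s$. It lies in a band of the grid $s/2$, so its measure is at most $4d/s$. By Lemma 2.1, the last maximum has mean at most

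$$C\sum_s\{(nds^{d-2})^{1/2}+s^{d-1}\}.$$

This sum is at most a constant times its last term, which was estimated in (5.4). Thus $ED_n^+\le(1+C\eta)n\psi$.

Finally, $E|Y_n-EY_n|\le n^{1/2}$, and $n^{1/2}\le C\eta n\psi$ by (5.3). ∎

COROLLARY 5.3. *Under the hypotheses of Theorem 5.2 the following hold.*

(a) *If $d\to\infty$ and $\theta\to\theta_0\in[0,\infty]$, then $k_n/n$, $H_n/n$ and $D_n/n$ all tend to $\psi(\theta_0)$ in mean.*

(b) *Let $n(\varepsilon,d)$ be the least $n$ with $ED_n\le\varepsilon n$. Uniformly in $0<\varepsilon\le\frac12$,*

$$n(\varepsilon,d)^{1/d}=\big(1+O(d^{-1/2}\log d)\big)\,\frac{(2\pi d/e)^{1/2}}{2\Phi^{-1}((1+\varepsilon)/2)}.$$

PROOF. Part (a) is immediate. For (b), invert (5.2), noting that the derivative of $\log\psi^{-1}(s)$ with respect to $\log s$ is bounded on $(0,\frac34]$. Rounding $n$ to an integer has a negligible effect. ∎

Multiplying $n$ by a constant does not change $\theta_0$. So $\psi(\theta_0)$ plays the part of a common time constant for the three processes, and it takes every value in $[0,1]$. At the other extreme, when $\theta$ is small, $n\psi(\theta)$ is close to $(d/e)^{1/2}n^{1-1/d}$.

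**6. Fluctuations.** The errors in Section 5 are far larger than $n^{1/2}$. Fluctuations on that scale can still be found, because the effect of a single observation is almost deterministic.

THEOREM 6.1. *Let the $X_i$ be i.i.d. in $R^d$ with independent, continuously distributed coordinates. Suppose that $d\to\infty$ and $\theta(n,d)\to\theta_0\in(0,\infty)$, and put $\psi_0=\psi(\theta_0)$. Then*

$$n^{-1/2}\big(k_n-Ek_n,\ H_n-EH_n,\ D_n-ED_n\big)\ \Rightarrow\ \Big(\xi,\ \xi,\ \tfrac12(\xi+|\xi'|-E|\xi'|)\Big),$$

*where $\xi$ and $\xi'$ are independent centered normal variables with variances $\psi_0(1-\psi_0)$ and $1-\psi_0$.*

PROOF. Let $S=\{|T|\le\theta_0/2\}$. Put $f=1_S$ when $Y_n$ is $k_n$ or $H_n$, and $f=1_{\{T\le\theta_0/2\}}$ when $Y_n=D_n^+$. We shall show that

$$\operatorname{Var}\Big(Y_n-\sum_{i\le n}f(X_i)\Big)=o(n).\tag{6.1}$$

By symmetry the same then holds for $D_n^-$, with $f=1_{\{T\ge-\theta_0/2\}}$.

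This implies the theorem. The two indicators for $D_n^\pm$ have sum $1+1_S$ and difference $1_{\{T<-\theta_0/2\}}-1_{\{T>\theta_0/2\}}$. These functions are uncorrelated, with variances $\psi_0(1-\psi_0)$ and $1-\psi_0$. Also $ED_n^+=ED_n^-$ and

$$2D_n=D_n^++D_n^-+|D_n^+-D_n^-|.$$

So the central limit theorem for the standard normal variables $T(X_i)$ gives the stated law. The means converge because the normalized variances are bounded.

Let $\kappa\in[0,1]$ be the increase in $Y_n$ caused by adding $X_n$ to the other points, the centering being held fixed. By the Efron–Stein inequality [3, Theorem 3.1], the variance in (6.1) is at most $nE(\kappa-f(X_n))^2$. It therefore suffices to prove

$$E|\kappa-f(X_n)|\to0.\tag{6.2}$$

Apply Lemma 3.1 with $B=R^d$ and the function $p$ of Lemma 4.2. Then $EM$ and $EM^+$ are at most $n\psi_0+o(n)$, and $\log_2|\mathcal C|=o(n)$. Since $M\ge k_n$ and $M^+\ge D_n^+$, Theorem 5.2 shows that

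$$M=n\psi_0+o_P(n),\qquad M^+=n\psi_0+o_P(n).\tag{6.3}$$

By (4.2), we may replace $1-b$, $1-a$ and $1-\omega$ in that lemma by $u(T)$, $u(-T)$ and $u(|T|)$. The cost is $o_P(n)$, uniformly in $A$ and $\Gamma$. Note that $u$ is continuous and positive on $(-\infty,\theta_0/2)$.

*The processes $k_n$ and $H_n$.* For both, the decreases caused by deleting the points one at a time, each from the full sample, add up to at most $Y_n$. This is clear for $k_n$, and for $H_n$ it is a consequence of Han's inequality [2]. Hence $E\kappa\le\psi_0+o(1)=Ef(X_n)+o(1)$, and (6.2) will follow from

$$E(1-\kappa)f(X_n)\to0.\tag{6.4}$$

To simplify notation we prove this for $X_{n+1}$ added to $X_1,\dots,X_n$.

Let $W$ be a largest antichain of these $n$ points in the case of $k_n$, and a uniformly chosen antichain in the case of $H_n$. Let $\rho$ be the probability, given all $n+1$ points, that $X_{n+1}$ is incomparable with every point of $W$. Then $\kappa\ge\rho$ in the first case, and $\kappa=\log_2(1+\rho)\ge\rho$ in the second.

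The antichain $W$ lies in some $\Gamma\in\mathcal C$ with $|\Gamma|\ge n\psi_0-o_P(n)$. In the first case this is clear. In the second, the sets $\Gamma$ with $|\Gamma|\le H_n-\varepsilon n$ together contain at most a fraction $|\mathcal C|2^{-\varepsilon n}$ of all antichains.

By (6.3), the sum of $u(|T(X_i)|)$ over the points outside $\Gamma$ is $o_P(n)$. So $\Gamma$ omits only $o_P(n)$ sample points of $S$. Since $|\Gamma|\le M$, it has only $o_P(n)$ points outside $S$. As $F(S\,\triangle\,S_0)\to0$, the set $V=W\setminus S_0$ has $o_P(n)$ points. Choose $\varepsilon_d\to0$ such that $|V|\le\varepsilon_dn$ with probability tending to one. There are only $2^{o(n)}$ index sets of at most this size.

Let $Q(V)$ be the set of points of $S_0$ comparable with some point of $V$. We claim that $N(Q(V))=o_P(n)$. In the first case, $Q(V)$ is disjoint from $W$, and $W$ contains all but $o_P(n)$ sample points of $S_0$. In the second case, at most $2^{N(S_0)-N(Q(V))}$ antichains have a given part $V$ outside $S_0$. Since $N(S_0)=H_n+o_P(n)$, summing over the $2^{o(n)}$ small sets $V$ proves the claim.

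For a fixed index set, the remaining sample points are independent of the points which define $Q$. Hoeffding's inequality and a union bound over the $2^{o(n)}$ small index sets now give

$$F(Q(V))\le n^{-1}N(Q(V))+o_P(1)=o_P(1).$$

Thus $X_{n+1}$ falls in $Q(V)$ with probability $o(1)$. By Lemma 4.1, the probability that it falls in $S_0$ and is comparable with an earlier point of $S_0$ is at most $2e^{-\eta d/2}$. Hence $E(1-\rho)1_S(X_{n+1})\to0$, which proves (6.4).

*The process $D_n^+$.* Fix $\varepsilon>0$. By (3.1) and (6.3), there is a $\beta\in(0,1)$ for which the following holds with probability tending to one. Every $A\in L$ with $N(A)-nF(A)\ge(\psi_0-\beta)n$ satisfies

$$N(\{T\le\theta_0/2\}\setminus A)\le\varepsilon n,\qquad F(A\cap\{T>-\theta_0/2\})\le\varepsilon.$$

We also have $N(A)-nF(A)\le n\psi_0+o_P(n)$, and $\psi_0+\Phi(-\theta_0/2)=\Phi(\theta_0/2)$. So, with probability tending to one, every such $A$ satisfies

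$$N(A\cap\{T>\theta_0/2\})\le3\varepsilon n,\qquad F(A)\ge\Phi(-\theta_0/2)-2\varepsilon.\tag{6.5}$$

Deleting a point outside an optimal layer does not decrease $D_n^+$. By exchangeability and the first part of (6.5),

$$E\kappa(1-f(X_n))\to0.\tag{6.6}$$

It remains to bound $E\kappa$ from below. For a finite configuration $U$ put $w(U)=\sup_A\{|U\cap A|-nF(A)\}$. If $U\subset U'$ and $x\notin U'$, then

$$w(U\cup\{x\})-w(U)\le w(U'\cup\{x\})-w(U').$$

This is the usual lattice argument [11]. If $A$ is optimal for $U\cup\{x\}$ and $A'$ for $U'$, test $U$ with $A\cap A'$ and $U'\cup\{x\}$ with $A\cup A'$. It follows that $w_j=w(\{X_1,\dots,X_j\})$ has an expectation which is convex in $j$.

Take $j=\lfloor(1-\beta/2)n\rfloor$, and let $A$ be optimal for $w_j$. Then

$$N(A)-nF(A)\ge w_j\ge w_n-(n-j),$$

so (6.5) applies to $A$ with probability tending to one. Moreover $w_j\le D_j^+-(n-j)F(A)$. Since $\theta(j,d)\to\theta_0$, Theorem 5.2 gives $ED_j^+=j\psi_0+o(n)$. By convexity,

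$$E\kappa\ge\frac{Ew_n-Ew_j}{n-j}\ge\psi_0+\Phi(-\theta_0/2)-2\varepsilon-o(1)=Ef(X_n)-2\varepsilon-o(1).$$

Together with (6.6) this proves (6.2), and with it the theorem. ∎

## REFERENCES

[1] BOLLOBÁS, B. and BRIGHTWELL, G. (1995). Random high dimensional orders. *Adv. in Appl. Probab.* **27** 161–184.

[2] BOUCHERON, S., LUGOSI, G. and MASSART, P. (2000). A sharp concentration inequality with applications. *Random Structures Algorithms* **16** 277–292.

[3] BOUCHERON, S., LUGOSI, G. and MASSART, P. (2013). *Concentration Inequalities.* Oxford University Press.

[4] BRIGHTWELL, G. (1992). Random $k$-dimensional orders: width and number of linear extensions. *Order* **9** 333–342.

[5] DUDLEY, R. M. (1999). *Uniform Central Limit Theorems.* Cambridge University Press.

[6] ELVEY PRICE, A. and PARK, M. (2026). The limit shape of uniform random antichains in $[0,1]^d$. arXiv:2611.30371.

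[7] FALGAS-RAVRY, V., RÄTY, E. and TOMON, I. (2023). Dedekind's problem in the hypergrid. arXiv:2310.12946.

[8] HAN, Q., WANG, T., CHATTERJEE, S. and SAMWORTH, R. J. (2019). Isotonic regression in general dimensions. *Ann. Statist.* **47** 2440–2471.

[9] KLEITMAN, D. (1969). On Dedekind's problem: the number of monotone Boolean functions. *Proc. Amer. Math. Soc.* **21** 677–682.

[10] KLEITMAN, D. J. and WINSTON, K. J. (1982). On the number of graphs without 4-cycles. *Discrete Math.* **41** 167–172.

[11] TOPKIS, D. M. (1978). Minimizing a submodular function on a lattice. *Operations Res.* **26** 305–321.

[12] STEELE, J. M. (1978). Empirical discrepancies and subadditive processes. *Ann. Probability* **6** 118–127.

[13] TALAGRAND, M. (1992). Matching random samples in many dimensions. *Ann. Appl. Probab.* **2** 846–856.

[14] WINKLER, P. (1985). Random orders. *Order* **1** 317–331.

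[15] Counting antichains in $[t]^n$ by flux, for large $t$. Preprint, arXiv:2612.40703.
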